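# Telling cause from effect in the presence of feedback: A complete classification for large linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ variables that influence each other through stable linear equations with independently chosen coefficients. The network may be dense and full of feedback loops, the noise may be Gaussian with unknown unequal variances, and no grouping of the variables is given. We show that, as $n\to\infty$, the covariance matrix still determines how strongly each set of variables influences each other set. Fewer samples than variables suffice. There is exactly one obstruction, an explicit pattern of Wishart type indexed by arcs of a circle. If it is absent, one estimator based on trace conditions is consistent. If it is present, it can be reversed without changing the covariance matrix, and no method can orient it.

## 1 Motivation

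The *Trace Method* decides whether a high-dimensional variable $X$ causes $Y$ or vice versa (Janzing et al., 2010). It checks whether the covariance of the supposed cause and the structure matrix look independently chosen. Zscheischler et al. (2011) interpreted this independence as freeness and treated the noiseless case with fewer samples than dimensions. For one pair of climate variables their test mostly rejected both directions, and they suspected feedback. They also proposed searching for causal links between regions of the globe, where influence may run both ways and the regions are not known beforehand.

This suggests replacing the question "$X\to Y$ or $Y\to X$?" by the general system

$$X=AX+E,\qquad X\in\mathbb R^n,\quad A_{ii}=0, \tag{1}$$

with independent noise terms $E_i$ of variance $1/w_i$. With $L:=\operatorname{diag}(w)^{1/2}(I-A)$, the inverse of the covariance matrix $\Sigma$ is $K=L^TL$. It is unchanged by $L\mapsto OL$ for any orthogonal $O$. We ask how much of this ambiguity is removed by the sole postulate that the coefficients were chosen independently.

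Existing results on feedback use other assumptions, such as non-Gaussian noise (Lacerda et al., 2008), missing edges (Ghassami et al., 2020; Johnson and Semnani, 2025), or equal noise variances (Drton et al., 2023, following Peters and Bühlmann, 2014). Extensions of the Trace Method treat several given groups (Entner and Hoyer, 2012) or confounding (Janzing and Schölkopf, 2018), without feedback. For acyclic systems, random coefficients are known to leave hints about the causal order (Reisach et al., 2021), whereas Wishart priors leave none (Geiger and Heckerman, 2002).

We take four steps. First, we derive trace conditions for (1) that hold with arbitrary feedback and need no rotation invariance. Second, we estimate them from $k$ samples whenever $k\ge n^{1-o(1)}$, for instance $k=n/\log n$. Third, we classify all pairs of networks that satisfy the same conditions, which is the main step. Finally, we show that each obstruction in this classification defeats every method.

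**Freeness over the diagonal.** Matrices with independent entries of unequal variances are described by free probability with diagonal matrices in the role of scalars (Shlyakhtenko, 1996). The corresponding cumulants are sums over cycles (Bernard and Hruza, 2024), and these will be our statistics. We write $\tau_n=\operatorname{tr}/n$.

**Definition 1 (cyclic trace)**
For an $n\times n$ matrix $M$ and $\theta\in[-1,1]^n$, let

$$c_r(\theta;M):=\frac1n\sum_{j_1,\dots,j_r\text{ distinct}}\theta_{j_1}M_{j_1j_2}\,\theta_{j_2}M_{j_2j_3}\cdots\theta_{j_r}M_{j_rj_1}.$$

This is an average of ordinary traces. As in Alon et al. (1995), give the indices independent uniform colours from $\{1,\dots,r\}$. Let $D_a$ be diagonal with entry $\theta_j$ if $j$ has colour $a$, and zero otherwise. Then

$$c_r(\theta;M)=r^r\,\mathbb E_{\rm colours}\,\tau_n(D_1M\cdots D_rM). \tag{2}$$

## 2 Theory

The off-diagonal entries of $A$ are independent and centred, and we put $V_{ij}:=nw_i\,\mathbb EA_{ij}^2$. The matrix $A$ is drawn once, and we observe $k$ i.i.d. solutions of (1) with centred noise independent of $A$. For a known constant $C$, we assume that $V_{ij}\le C$, that $1/C\le w_i\le C$, and that $\sqrt nA_{ij}$ and $\sqrt{w_i}E_i$ have sub-Gaussian norm at most $C$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

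**Definition 2 (profile)**
Let $\Omega=[0,1]$ with Lebesgue measure $|\cdot|$. A *profile* consists of a bounded measurable $V\ge0$ on $\Omega^2$ and a measurable $w>0$ on $\Omega$ with $w$ and $1/w$ bounded. It is *stable* if the integral operator on $L^2$ with kernel $V(x,y)/w(x)$ has spectral radius less than one. The distance between two profiles is

$$\|V-V'\|_\square+\|w-w'\|_1,\qquad \|V\|_\square:=\sup_{J,J'\subset\Omega}\Big|\int_{J\times J'}V\Big|.$$

Thus $V(x,y)$ measures the influence of $y$ on $x$, and stability says that feedback damps perturbations in mean square. We view the arrays $(V_{ij})$ and $(w_i)$ as a step profile $(V_n,w_n)$. A sequence of systems *has profile* $(V,w)$ if $(V_n,w_n)\to(V,w)$ for some unknown numbering of the variables. Every sequence has such a subsequence (Lemma 6).

Since the numbering is arbitrary, we also consider the *copies* $(V(\xi(x),\xi(y)),w(\xi(x)))$ of a profile, where $\xi:\Omega\to\Omega$ preserves measure. An estimator $(\hat V,\hat w)$ is *consistent for* $(V,w)$ if its distance from $(V_n,w_n)$ tends to zero for every sequence with this profile. We write $V_x:=V(x,\cdot)$ and identify functions that agree almost everywhere.

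**Definition 3 (Wishart cycle)**
Let $G\subset\Omega$ have positive measure. Assign to each $y\in G$ the open arc $\operatorname{arc}(y)$ of an oriented circle that runs from $s(y)$ to $t(y)\ne s(y)$, where $s$ and $t$ have atomless distributions. Take bounded functions $u\ge0$ on $\Omega$ and $v>0$ on $G$, and a constant $h_0$. For $z$ on the circle, put

$$\gamma_z(y):=u(y)+v(y)\,1\{y\in G,\ z\in\operatorname{arc}(y)\},\qquad h(z):=h_0+|\{y\in G:z\in\operatorname{arc}(y)\}|.$$

These data form a *Wishart cycle* of $(V,w)$ if, for almost all $x\in G$,

$$V_x=\gamma_{s(x)}\ne\gamma_{t(x)}\quad\text{and}\quad w(x)=v(x)\,h(s(x)).$$

Its *reversal* is given by $V'_x=\gamma_{t(x)}$ and $w'(x)=v(x)h(t(x))$ for $x\in G$. Nothing changes for $x\notin G$.

The reversal is again a profile. Indeed, $h$ is continuous and $h(s(x))\ge c:=\inf w/\sup v$. On a component of $\{h<c\}$ almost no arc starts, so $h$ could not increase back to $c$. Hence $h\ge c$ everywhere. Also, $v=w/h(s)$ is bounded away from zero.

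The simplest example is $V(x,y)=1\{y<x\}$ with $w(x)=h_0+x$, which describes the triangular factor of a Wishart matrix. An example with feedback is the ring $V(x,y)=1\{x-y\bmod 1\in(0,\ell)\}$ with $0<\ell<1$ and constant $w$. In its reversal the influence circulates the other way.

**Theorem 1 (identifiability)**
*Let $(V,w)$ be stable.*

*(a) If no copy of $(V,w)$ has a Wishart cycle and $k\ge n^{1-o(1)}$, then Algorithm 1 is consistent for $(V,w)$. In particular,*

$$\max_{J,J'\subset\{1,\dots,n\}}\Big|\frac1n\sum_{i\in J,\,j\in J'}\Big(A_{ij}^2-\frac{\hat V_{ij}}{n\hat w_i}\Big)\Big|\to0. \tag{3}$$

*(b) If some copy has a Wishart cycle, then its reversal is stable. For $C$ large enough, no estimator is consistent for both $(V,w)$ and this reversal, even if it is given $\Sigma$ exactly.*

The next three subsections supply the ingredients, and Section 3 combines them.

### 2.1 Trace conditions

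For bounded $\theta$, let $(V\theta)(x):=\langle V_x,\theta\rangle$ and

$$\kappa_r(\theta;V,w):=\int_\Omega\big[(V\theta)^r+r\,w\,\theta\,(V\theta)^{r-1}\big]dx. \tag{4}$$

The first term counts $r$-tuples with a common effect. The second counts $r$-tuples in which one member is an effect of all the others. It is a weighted form of the characteristic imset of Studený et al. (2010), which Johnson and Semnani (2025) studied for finite cyclic graphs.

**Theorem 2 (trace conditions with feedback)**
*Fix $r\ge1$, and take suprema over $\theta\in[-1,1]^n$.*

*(a) $\sup_\theta|c_r(\theta;K)-\kappa_r(\theta;V_n,w_n)|\to0$.*

*(b) If $k\ge n^{1-o(1)}$, there are statistics $\hat c_r(\theta)$ with $\sup_\theta|\hat c_r(\theta)-c_r(\theta;K)|\to0$ for every sequence with a stable profile.*

We need two lemmas. The first follows the approach of Meckes and Szarek (2012). Both use the standard fact that an $n\times n$ matrix with independent centred entries of sub-Gaussian norm $O(n^{-1/2})$ has operator norm $O(1)$, except with probability $O(e^{-n})$.

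**Lemma 1 (uniform concentration)**
*Let $Z$ be such a matrix. Consider $e^{O(n\log n)}$ functions $f(Z)=\tau_n(M_1Z_1\cdots M_dZ_d)$, where $d$ is fixed, $Z_a\in\{Z,Z^T\}$, and the $M_a$ are deterministic of norm $O(1)$. Then w.h.p. all of them satisfy $|f-\mathbb Ef|\le n^{-1/3}$.*

**Proof:** Condition on all entries being at most $n^{-1/2}\log n$ in modulus, which preserves independence. On a ball $\|Z\|\le C'$, the gradient of $f$ is $O(n^{-1/2})$ and its Hessian is $O(1/n)$, with respect to the Frobenius norm. Adding and subtracting $C''\|Z\|_F^2/n$ therefore writes $f$ there as a difference of two convex $O(n^{-1/2})$-Lipschitz functions. Extend each by the supremum of its tangent planes.

For independent variables in intervals of length $\ell$, a convex $\Lambda$-Lipschitz function deviates from its mean by $\delta$ with probability $O(e^{-c\delta^2/(\ell\Lambda)^2})$ (Talagrand, 1996). For $\delta=n^{-1/3}/3$ this is $O(e^{-c'n^{4/3}/\log^2n})$, which permits the union bound. The conditioning and the norm bound fail with superpolynomially small probability, so by Cauchy–Schwarz they change the means negligibly. □

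**Lemma 2 (invertibility)**
*Let $A$ be such a matrix with zero diagonal, and put $S_{ij}=\mathbb EA_{ij}^2$. Suppose that the row sums of $S^m$ are $O(\rho^m)$ for some $\rho<1$, uniformly in $m$ and $n$. Let $A(\zeta)$ arise from $A$ by multiplying a fixed set of entries by $\zeta\in\mathbb C$. Then w.h.p. $\sup_{|\zeta|\le1}\|(I-A(\zeta))^{-1}\|=O(1)$.*

**Proof:** We use the following result of Bandeira et al. (2023), extended to non-Gaussian entries by Brailovskaya and van Handel (2024). Let $H=H_0+\sum_\alpha\xi_\alpha H_\alpha$, where the $\xi_\alpha$ are independent, standardized and uniformly sub-Gaussian. Let $H_0$ and the $H_\alpha$ be deterministic Hermitian $2n\times2n$ matrices, with the $H_\alpha$ of norm $O(n^{-1/2})$ and supported on disjoint symmetric pairs of entries. Then for each $\epsilon>0$, w.h.p. the spectrum of $H$ lies within $\epsilon$ of that of $H_0\otimes1+\sum H_\alpha\otimes\sigma_\alpha$, where the $\sigma_\alpha$ are free standard semicircular elements.

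Apply this to the Hermitian dilation of $I-A(\zeta)$. Write $\sigma_{ij}=l_{ij}+l_{ij}^*$ with isometries $l_{ij}$ that have orthogonal ranges. The free model of $A(\zeta)$ is $B_++B_-$, where

$$B_+=\sum\beta_{ij}\,e_ie_j^T\otimes l_{ij},\qquad B_-=\sum\beta_{ij}\,e_ie_j^T\otimes l_{ij}^*,\qquad|\beta_{ij}|^2\le S_{ij}.$$

Since $\beta_{ii}=0$, we have $B_-B_+=0$, and so $(B_++B_-)^m=\sum_{a+b=m}B_+^aB_-^b$. Now $\|B_-^b\|^2$ is at most the largest row sum of $S^b$, and $\|B_+^a\|^2$ is at most the largest column sum of $S^a$. The latter is $O(\rho^a)$ too, because $S_{ij}=O(1/n)$. Hence $\|(B_++B_-)^m\|=O((m+1)\rho^{m/2})$, and the Neumann series bounds the inverse in the free model. This proves the claim for fixed $\zeta$. A finite net finishes the proof, since $A(\zeta)$ is w.h.p. $O(1)$-Lipschitz in $\zeta$. □

Sequences with a stable profile satisfy this hypothesis for large $n$. For bounded kernels, convergence in $\|\cdot\|_\square$ implies convergence in operator norm, so $\|S^m\|=O(\rho^m)$ for some $\rho<1$. The row sums of $S^m$ are $O(\|S^{m-1}\|)$. Thus $\|\Sigma\|$ and $\|K\|$ are w.h.p. bounded.

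**Proof of Theorem 2:** (a) The columns $L_j$ of $L$ are independent, and $\mathbb EL_jL_j^T$ is diagonal with $i$-th entry $w_j1\{i=j\}+V_{ij}/n$. For distinct indices we therefore have

$$\mathbb E\,K_{j_1j_2}\cdots K_{j_rj_1}=\operatorname{tr}\prod_a\mathbb EL_{j_a}L_{j_a}^T=n^{-r}\sum_i\prod_bV_{ij_b}+n^{1-r}\sum_aw_{j_a}\prod_{b\ne a}V_{j_aj_b}.$$

Summation gives $\mathbb Ec_r=\kappa_r+O(1/n)$. Now expand the traces in (2) into words in $A$ and $A^T$, and apply Lemma 1 with the entries of $D_1,\dots,D_r$ on a grid of mesh $1/n$. Rounding to the grid costs $O(1/n)$ w.h.p.

(b) We may assume $k\le n$. Fix $m$, condition on $A$, and suppose that the spectrum of $\Sigma$ lies in $[1/m,m]$. Approximate $1/z$ uniformly on this interval by a polynomial. By (2), it then suffices to estimate finitely many traces $\tau_n(D_1\Sigma\cdots D_d\Sigma)$, uniformly over diagonal $D_a$ of norm at most one.

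Replace the $d$ factors $\Sigma$ by the empirical second moment matrices of $d$ disjoint batches of $k'=\lfloor k/d\rfloor$ samples. As in Kong and Valiant (2017), using distinct samples makes the result unbiased. Batch $a$ gives $(n/k')L^{-1}Z\Pi_aZ^TL^{-T}$, where $\sqrt nZ$ contains the standardized noise, padded with zeros, and $\Pi_a$ is a coordinate projection. By Lemma 1 and the same grid, the error is w.h.p. $O((n/k')^dn^{-1/3})=o(1)$, uniformly in $A$.

So for each $m$ and large $n$ we reach accuracy $1/m$ for all $r\le m$ with probability at least $1-1/m$. Let $m$ tend to infinity slowly enough. □

### 2.2 Networks with equal traces

**Theorem 3 (classification)**
*Two profiles satisfy $\kappa_r(\theta;V,w)=\kappa_r(\theta;V',w')$ for all $r$ and all bounded $\theta$ if and only if $(V',w')$ arises from $(V,w)$ by reversing at most countably many disjoint Wishart cycles.*

For the "only if" part, we turn the equality into a conservation law for a flow on a finite random graph and split that flow into circuits. The guiding picture is the decomposition of vector fields into curves (Smirnov, 1994), but the argument is self-contained.

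Assume that the $\kappa_r$ agree, and let $C$ bound $V,V',w^{\pm1},w'^{\pm1}$. Put $\mathcal D:=\{y:V_y\ne V'_y\}$ and call its elements *moved*.

**Lemma 3 (balance on samples)**
*There are finite signed measures $\eta_y,\eta'_y$ on $[0,C]$ of total mass zero with the following property. For almost all $(y_1,\dots,y_q)$ and all polynomials $\phi_a$, the quantity*

$$\int\prod_a\phi_a(V(x,y_a))\,dx+\sum_a\eta_{y_a}(\phi_a)\prod_{b\ne a}\phi_b(V(y_a,y_b)) \tag{5}$$

*is unchanged when $V,\eta$ are replaced by $V',\eta'$. For almost every moved $y$ there are $b^-(y)<b^+(y)$ with*

$$\eta_y=\frac{w(y)}{b^+(y)-b^-(y)}\big(\delta_{b^+(y)}-\delta_{b^-(y)}\big), \tag{6}$$

*and $\eta'_y$ has the same form with $w'$ and its own two atoms.*

**Proof:** For $F(g)=f(\langle g,\theta_1\rangle,\dots,\langle g,\theta_l\rangle)$ with $f$ continuously differentiable and $\theta_a$ bounded, put

$$\mathcal LF(x):=F(V_x)+w(x)\sum_a\theta_a(x)\,\partial_af(\langle V_x,\theta_1\rangle,\dots,\langle V_x,\theta_l\rangle).$$

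Define $\mathcal L'$ likewise. By assumption, $\int\mathcal LF=\int\mathcal L'F$ when $f$ is a power of a linear form. By linearity and polynomial approximation, this holds for all such $F$.

Let $Q_m(y)$ be the dyadic interval of length $2^{-m}$ containing $y$, and let $g_m(y)$ be the mean of $g$ over it. Apply the identity to $F(g)\prod_a\phi_a(g_m(y_a))$. Differentiating the factor $\phi_a$ produces an average over $x\in Q_m(y_a)$. In this average, replace $F(V_x)$ by $F(V_{y_a})$, and replace $(V_x)_m(y_b)$ by $V(y_a,y_b)$ for $b\ne a$. The error tends to zero in $L^1(\Omega^q)$, because dyadic averages converge in $L^1$. What remains of the average is $\eta^m_{y_a}(\phi_a)$, where

$$\eta^m_y(\phi):=2^m\int_{Q_m(y)}w(x)\,\dot\phi\big((V_x)_m(y)\big)\,dx$$

and $\dot\phi$ is the derivative. These functions of $y$ are uniformly bounded. Along a subsequence they converge weakly in $L^2$, for all monomials and both profiles. The limits are linear functionals $\eta_y$ on polynomials with $\eta_y(1)=0$ and $\eta_y(\mathrm{id})=w(y)$. We conclude that, almost everywhere,

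$$\int\mathcal LF(x)\prod_a\phi_a(V(x,y_a))\,dx+\sum_aF(V_{y_a})\,\eta_{y_a}(\phi_a)\prod_{b\ne a}\phi_b(V(y_a,y_b)) \tag{7}$$

equals its primed version. The case $F=1$ is (5).

For unmoved $y$, only $\eta_y-\eta'_y$ enters this equality. The case $F=1$, $q=1$ shows that it is a finite measure, so we may replace the pair by $(\eta_y-\eta'_y,0)$.

The moved points are covered by countably many sets $\mathcal D_F=\{y:F(V_y)=1,\ F(V'_y)=0\}$: take for $F$ smooth cutoffs of means over dyadic intervals. For almost all $y,z\in\mathcal D_F$, the cases $q=1,2$ of (7) read

$$\eta_y(\phi)=\int\mathcal L'F(x)\,\phi(V'(x,y))\,dx-\int\mathcal LF(x)\,\phi(V(x,y))\,dx,$$

$$\begin{aligned}\eta_y(\phi)\psi(V(y,z))+\phi(V(z,y))\eta_z(\psi)={}&\int\mathcal L'F(x)\,\phi(V'(x,y))\psi(V'(x,z))\,dx\\&-\int\mathcal LF(x)\,\phi(V(x,y))\psi(V(x,z))\,dx.\end{aligned}$$

The first equation shows that $\eta_y$ is a finite measure. Since $L^1$ is separable, for almost every $y\in\mathcal D_F$ there is a sequence of admissible $z$ whose columns $V(\cdot,z),V'(\cdot,z)$ converge in $L^1$ to those of $y$. Along a subsequence, $V(y,z)\to\alpha$ and $V(z,y)\to\beta$. The two equations then give

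$$\eta_y(\phi\psi)=\eta_y(\phi)\psi(\alpha)+\phi(\beta)\eta_y(\psi).$$

So $\eta_y$ annihilates all polynomial multiples of $(\mathrm{id}-\alpha)(\mathrm{id}-\beta)$ and is supported on $\{\alpha,\beta\}$. Its mass and first moment now force (6). The argument for $\eta'_y$ is symmetric. □

Draw $y_1,y_2,\dots$ independently and uniformly, and call the index $a$ moved if $y_a$ is moved. For $a\le q$, let $\ell_a\subset\mathbb R^q$ be the line on which each coordinate $b\ne a$ equals $V(y_a,y_b)$. Define $\ell'_a$ with $V'$. For unmoved $a$ the two lines coincide almost surely.

We define a directed multigraph $\Gamma_q$ as follows.

- Its vertices are the points of $\mathbb R^q$, except that each connected component of the union of the unmoved lines counts as one vertex.
- Each moved $a\le q$ contributes two edges. The edge $e_a$ runs upward along $\ell_a$ between the atoms of $\eta_{y_a}$. The edge $e'_a$ runs downward along $\ell'_a$ between the atoms of $\eta'_{y_a}$.
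- The *flow* of an edge is the absolute mass of either of its atoms. By (6) it is at least $c_0:=C^{-2}$.

Dropping the last coordinate maps $\Gamma_{q+1}$ to $\Gamma_q$. It preserves the old edges and contracts $e_{q+1}$ and $e'_{q+1}$, if present, to the points $P=(V(y_{q+1},y_a))_{a\le q}$ and $P'=(V'(y_{q+1},y_a))_{a\le q}$. If $q+1$ is unmoved, then $P=P'$.

Lemma 3 is an identity between measures on $[0,C]^q$, in which the measure attached to each unmoved line has total mass zero. Hence, for every finite set $R$ of vertices,

$$\text{net flow out of }R=\Pr(P\in R\mid y_1,\dots,y_q)-\Pr(P'\in R\mid y_1,\dots,y_q). \tag{8}$$

A *circuit* is a cycle of the underlying undirected multigraph.

**Lemma 4 (circuit structure)**
*Almost surely, the following holds for every $q$.*

*(i) Unmoved coordinates are constant on the edges of a circuit. A circuit that contains one of $e_a,e'_a$ contains both, and then these two edges join the same two values of coordinate $a$.*

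*(ii) Every edge of $\Gamma_q$ lies on exactly one circuit.*

**Proof:** (i) An unmoved coordinate can change only inside one vertex, and a circuit visits that vertex at most once. A moved coordinate $a$ changes only on $e_a$ and $e'_a$. Both claims follow because each coordinate must return to its initial value.

(ii) If two circuits shared an edge, two distinct vertices would be joined by three internally disjoint paths. By (i), all their edges have the same unmoved coordinates. Each moved coordinate is constant on at least one of the three paths. The two vertices would therefore coincide, a contradiction.

It remains to exclude *bridges*, that is, edges on no circuit. The *sides* of a bridge are the components of its endpoints after its deletion. Call a bridge *terminal* if one of its sides contains no bridge. Such sides are pairwise disjoint, and each has net flow at least $c_0$ in modulus. By (8), there are at most $2/c_0$ terminal bridges.

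Let $\pi_q$ be the probability that the index $1$ is moved and its edges are bridges of $\Gamma_q$. A circuit projects to a closed trail, so bridges remain bridges and $\pi_q$ is nondecreasing.

Suppose that $\Gamma_q$ has a bridge. Then it has a terminal bridge $f$, with bridgeless side $R$. By (8), with conditional probability at least $c_0$, exactly one of $e_{q+1},e'_{q+1}$ projects into $R$. Call that edge $e$. In $\Gamma_{q+1}$, only $f$ joins the preimage of $R$ to its complement, so $e$ is a bridge by (i). One side of $e$ avoids $f$ and hence consists of old edges of $R$. Thus $e$ is terminal, unless an old edge has just become a bridge. By exchangeability,

$$c_0\pi_q\le\frac{2}{c_0(q+1)}+q(\pi_{q+1}-\pi_q).$$

The increments of $\pi_q$ are summable, so the right side has lower limit zero. Therefore $\pi_q=0$ for all $q$. □

**Proof of Theorem 3:** For the "if" part, integrate the differential of the continuous function $h(z)\langle\gamma_z,\theta\rangle^r$, which has bounded variation, around the circle. The starting points of the arcs contribute the part of $\kappa_r(\theta;V,w)$ that comes from $x\in G$. The end points contribute minus the corresponding part of $\kappa_r(\theta;V',w')$. The total is zero, and we sum over the cycles.

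For the "only if" part, we first find the sets $G$, then the arcs, and then $h$.

*The sets.* The circuit of $\Gamma_{q+1}$ through an old edge $f$ projects to a closed trail. By Lemma 4(ii), this trail runs through the whole circuit of $f$ in $\Gamma_q$, in its cyclic order, possibly with excursions. So edges on a common circuit stay on a common circuit and keep their cyclic order and relative directions.

For moved indices, write $a\sim b$ if $e_a$ and $e_b$ share a circuit for large $q$. This is an equivalence relation. Any statement about the eventual arrangement of the edges of finitely many indices is invariant under finite permutations of the other indices. By the Hewitt–Savage law, it is almost surely a measurable function of the points $y_a$ concerned. In particular, we may define $G(y_1):=\{y:y\sim y_1\}$.

If $1$ is moved and $V(y_1,y_b)\ne V'(y_1,y_b)$, then coordinate $b$ varies on the circuit through $e_1$ and $e'_1$, so $b\sim1$. Thus $|G(y_1)|>0$ for almost every $y_1\in\mathcal D$. It follows that the sets $G(y_a)$ cover $\mathcal D$ and are pairwise equal or disjoint, up to null sets. Fix a typical $y_1\in\mathcal D$ and put $G=G(y_1)$.

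*The arcs.* Traversing the circuit from $e_1$ orders the edges $e_a,e'_a$ with $a\ge2$ and $y_a\in G$. This order is given by a measurable relation on the disjoint union $G\sqcup G$. Define the *position* of an element as the measure of its predecessors, and close up $[0,2|G|]$ to a circle. Let $s(y_a)$ and $t(y_a)$ be the positions of $e_a$ and $e'_a$.

By the law of large numbers, positions are limits of rescaled ranks. They are therefore uniformly distributed and monotone in the order, and edges of different indices almost surely have different positions. Also $s(y_a)\ne t(y_a)$. Otherwise one of the two stretches between $e_a$ and $e'_a$ would contain no other edge with index at least $2$, and we would get $V_{y_a}=V'_{y_a}$.

*The function $h$.* Let $\Phi(f)$ be the flow of the edge $f$, with a minus sign if it is traversed backward. Take edges $f,g$ at positions $z_f<z_g$, and choose $q$ so that both lie on the circuit of $e_1$. Let $R$ be the component of $\Gamma_q-\{f,g\}$ that contains the stretch from $f$ to $g$. By Lemma 4(ii), exactly $f$ and $g$ join $R$ to its complement. The same holds for the preimage of $R$ in each later graph.

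If $y_{q+1}\notin G$, then it is unmoved or its circuit avoids $f$ and $g$. In both cases $P$ and $P'$ are both inside or both outside $R$. If $y_{q+1}\in G$, then $P\in R$ exactly when $s(y_{q+1})\in(z_f,z_g)$, and likewise for $P'$ and $t$. So (8) gives

$$\Phi(g)-\Phi(f)=|\{y\in G:s(y)\in(z_f,z_g)\}|-|\{y\in G:t(y)\in(z_f,z_g)\}|.$$

This says that $\Phi(f)=h(z_f)$, with $h$ as in Definition 3 for some constant $h_0$. Since $h$ is continuous and $|h|\ge c_0$ on a dense set, $h$ has constant sign. Reversing the traversal if necessary, we may assume that all edges are traversed forward.

By Lemma 4(i), the coordinate of $y\in G$ now equals $b^+(y)$ on $\operatorname{arc}(y)$ and $b^-(y)$ on the rest of the circuit. The coordinate of $y\notin G$ is constantly $V(y_1,y)$. Put $u=b^-$ and $v=b^+-b^-$ on $G$, and $u=V_{y_1}$ outside $G$. Reading off the coordinates and flows of the edges gives, for almost all $x\in G$,

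$$V_x=\gamma_{s(x)},\quad V'_x=\gamma_{t(x)},\quad w(x)=v(x)h(s(x)),\quad w'(x)=v(x)h(t(x)).$$

So $G$ is a Wishart cycle, and it is reversed in $(V',w')$.

Finally, these formulas show that $V(\cdot,y)=V'(\cdot,y)$ for almost all $y\notin\mathcal D$. Since $\kappa_1$ determines $w(y)+\int V(x,y)\,dx$, we get $w=w'$ outside $\mathcal D$. □

### 2.3 Wishart cycles cannot be oriented

Theorem 3 leaves open whether a statistic finer than a trace could detect a reversal. We now exclude this.

**Theorem 4 (indistinguishability)**
*Let $(V,w)$ be stable and have a Wishart cycle with reversal $(V',w')$. Then $(V',w')$ is stable. Moreover, there are two coupled sequences of systems with Gaussian noise such that:*

*(i) their step profiles are random and converge to $(V,w)$ and $(V',w')$ in the same numbering;*

*(ii) given its step profile, each system has independent centred Gaussian coefficients;*

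*(iii) w.h.p. their covariance matrices are equal.*

Let $x_1<\dots<x_n$ be a sorted uniform sample, and put $G_n=\{i:x_i\in G\}$. For $i\in G_n$, let $\operatorname{pa}(i)$ be the set of $j\in G_n$ with $s(x_i)\in\operatorname{arc}(x_j)$. We will see that $h_0>0$; put $d=\lceil h_0n\rceil$. Let $T$ be the $G_n\times G_n$ matrix with independent entries

$$T_{ii}\sim\chi_{d+|\operatorname{pa}(i)|},\qquad T_{ij}\sim N(0,1)\ \text{ for }j\in\operatorname{pa}(i), \tag{9}$$

and zeros elsewhere. Define $T'$ in the same way with $t(x_i)$ in place of $s(x_i)$.

If the arcs do not cover the circle, the next lemma is a classical property of Wishart laws on decomposable graphs (Dawid and Lauritzen, 1993; Roverato, 2000). We close the loop by a fixed point, in the spirit of periodic Burke theorems (Corwin et al., 2024).

**Lemma 5 (reversal on a circle)**
*If $h_0>0$, then $T$ and $T'$ can be coupled so that w.h.p. $T^TT=T'^TT'$.*

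**Proof:** Condition on the $x_i$, and cut the circle at a point that is not an end of any arc. The arcs through this point, indexed by $U$, split into initial pieces $U_0$ and final pieces $U_1$. Orient the intersection graph of the resulting intervals from earlier to later starting points, breaking the ties in $U_0$ arbitrarily. Attach a matrix $\tilde T$ to this acyclic graph by rule (9).

All parent sets are cliques, so Cholesky elimination creates no new entries. Thus $\tilde T\mapsto\tilde K=\tilde T^T\tilde T$ is a bijection onto the positive definite matrices supported on the graph, with Jacobian $\prod_i2\tilde T_{ii}^{|\operatorname{pa}(i)|+1}$. Hence $\tilde K$ has density proportional to

$$(\det\tilde K)^{(d-2)/2}e^{-\operatorname{tr}\tilde K/2}.$$

Orienting the graph from later to earlier end points gives the same density. We may therefore use one $\tilde K$ for both orientations.

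Let $\Sigma_0,\Sigma_1,\Sigma_{10}$ be the blocks of $\tilde K^{-1}$ on $U_0^2$, $U_1^2$ and $U_1\times U_0$. In the first factorization, the rows in $U_0$ encode $\Sigma_0$ and the other rows encode $T$. In the second, the rows in $U_1$ encode $\Sigma_1$ and the others encode $T'$. So $(\Sigma_0,T)$ and $(\Sigma_1,T')$ are two coordinate systems for $\tilde K$. Each pair is independent, and $\Sigma_0,\Sigma_1$ have the same inverse Wishart density $f$. Identifying $U_0$ with $U_1$ in the quadratic form $\tilde K$, and padding with zeros, gives

$$\Sigma_0^{-1}+T^TT=\Sigma_1^{-1}+T'^TT'.$$

If $U$ is empty we are done. Otherwise it suffices to couple $T$ and $T'$ on $\mathcal M:=\{\tilde K:\Sigma_0=\Sigma_1\}$.

The regression matrix $M=\Sigma_{10}\Sigma_0^{-1}$ and the positive definite residual covariance $N$ depend only on $T$, and $\Sigma_1=M\Sigma_0M^T+N$. The equation $\Sigma_*=M\Sigma_*M^T+N$ has a positive definite solution exactly when the spectral radius satisfies $\rho(M)<1$, and the solution is then unique. So $\mathcal M$ is parametrized by $\{T:\rho(M)<1\}$. Likewise it is parametrized by $\{T':\rho(M')<1\}$, where $M'=\Sigma_{10}^T\Sigma_1^{-1}$.

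Given $T$, the map $\Sigma_0\mapsto\Sigma_0-\Sigma_1$ is affine. Its Jacobian is $\Delta(M)=\prod_{a\le b}|1-\lambda_a\lambda_b|$, where the $\lambda_a$ are the eigenvalues of $M$. Let $\varphi(\tilde K)$ be continuous with compact support in the positive definite cone. Divide $\mathbb E[\varphi;\|\Sigma_0-\Sigma_1\|<\epsilon]$ by the volume of the $\epsilon$-ball, and let $\epsilon\to0$. For small $\epsilon$, $\rho(M)$ and $\rho(M')$ stay bounded away from one on the domain of integration. Computing in both coordinate systems yields

$$\mathbb E\Big[\varphi\,\frac{f(\Sigma_*)}{\Delta(M)};\ \rho(M)<1\Big]=\mathbb E\Big[\varphi\,\frac{f(\Sigma_*)}{\Delta(M')};\ \rho(M')<1\Big].$$

Here the integrands are evaluated at the points of $\mathcal M$ given by $T$ and by $T'$, respectively. On $\mathcal M$ we have $M'=\Sigma_*M^T\Sigma_*^{-1}$, so the two weights are the same positive function. Hence the laws of $T$ and $T'$, restricted to these events, induce the same measure on $\mathcal M$. This gives a coupling that succeeds with probability $\Pr(\rho(M)<1)$.

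Suppose that $M$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$. Then the noiseless equations on the cut circle have a nonzero solution whose $U_0$ part is $1/\lambda$ times its $U_1$ part. So $T$ becomes singular when the entries that come from the columns $U_0$ are multiplied by $\zeta=1/\lambda$. Given its diagonal, however, Lemma 2 applies w.h.p. to $I-\operatorname{diag}(T)^{-1}T$. Indeed, the variances are $O(1/n)$, and their row sums are $|\operatorname{pa}(i)|/T_{ii}^2\le(1+h_0)^{-1}+o(1)$. Therefore $\rho(M)<1$ w.h.p. □

**Proof of Theorem 4:** Let $S$ be the operator with kernel $V/w$. By stability, $\theta=\sum_{m\ge0}S^m1$ is bounded, and $V\theta\le w\theta-c$ with $c=\inf w$. Put $\mu=\operatorname{ess\,inf}_Gv\theta>0$. For $x\in G$,

$$\langle u,\theta\rangle+\mu\,(h(s(x))-h_0)\le(V\theta)(x)\le h(s(x))\,v(x)\theta(x)-c.$$

Letting $v(x)\theta(x)$ approach $\mu$ gives $\langle u,\theta\rangle\le\mu h_0-c$. In particular $h_0>0$. Now put $\theta'=\mu/v$ on $G$ and $\theta'=\theta$ elsewhere. Then $\theta'\le\theta$, and hence $V'\theta'\le w'\theta'-c$ both on and off $G$. Since $\theta'$ is bounded above and away from zero, $(V',w')$ is stable.

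For $i\notin G_n$, let $L_{ii}=\sqrt{w(x_i)}$ and let the other $L_{ij}$ be independent $N(0,V(x_i,x_j)/n)$. Use the same rows in $L'$. For $i\in G_n$, put

$$L_{ij}=n^{-1/2}\Big(\sqrt{v(x_j)}\,T_{ij}+\sqrt{u(x_j)}\,Z_{ij}\Big),$$

where $Z$ is an independent standard Gaussian matrix and the first term is absent for $j\notin G_n$. Define the rows of $L'$ in the same way from $T'$ and $OZ$. Here $O$ is an orthogonal matrix with $T'=OT$ if the coupling of Lemma 5 succeeds, and $O=I$ otherwise. Then $OZ$ is standard Gaussian and independent of $T'$, and w.h.p. $L'^TL'=L^TL$. This is (iii).

Given the $x_i$ and the diagonal, the off-diagonal entries of $L$ are independent $N(0,V(x_i,x_j)/n)$. So $A_{ij}=-L_{ij}/L_{ii}$ and $w_i=L_{ii}^2$ satisfy (ii). By the Glivenko–Cantelli theorem and Gaussian concentration, $\max_i|L_{ii}^2-w(x_i)|\to0$. The sampled step functions converge to $V$ and $w$ in $L^1$, as one sees by approximation with continuous functions. The same holds for $L'$, which proves (i). □

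## 3 Algorithm and examples

The estimator searches for a profile that satisfies all the trace conditions at once.

---
**Algorithm 1** Trace Method for networks

1. **Input:** $k$ samples of $X$ and the bound $C$.
2. Compute the statistics $\hat c_r$ of Theorem 2(b).
3. Over $\tilde V\in[0,C]^{n\times n}$ and $\tilde w\in[1/C,C]^n$ on a grid of mesh $1/n$, minimize
$$\sum_{r\le n}2^{-r}\min\Big\{1,\ \sup_\theta|\hat c_r(\theta)-\kappa_r(\theta;\tilde V,\tilde w)|\Big\}.$$
4. **Output:** a minimizer $(\hat V,\hat w)$.

---

Its analysis uses the compactness argument of Lovász and Szegedy (2007), in the following form.

**Lemma 6 (compactness)**
*For infinitely many $n$, let a fixed number of uniformly bounded $n\times n$ matrices and $n$-vectors be given. Along a subsequence, and after a common renumbering, the matrices converge in $\|\cdot\|_\square$ and the vectors converge in $L^1$.*

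**Proof:** By the weak regularity lemma (Frieze and Kannan, 1999), there are nested partitions of the indices such that the $m$-th has a number of classes bounded in terms of $m$, every matrix is within $1/m$ of its block averages in $\|\cdot\|_\square$, and every vector varies by at most $1/m$ on each class. Number the indices so that all classes are intervals. Pass to a subsequence along which all relative class sizes and block averages converge. The limits form bounded martingales in $m$, whose $L^1$ limits are the required functions. □

**Proof of Theorem 1:** (a) By Theorem 2, the objective tends to zero at the grid point nearest to the true profile. Hence, for each $r$,

$$\sup_\theta|\kappa_r(\theta;\hat V,\hat w)-\kappa_r(\theta;V_n,w_n)|\to0. \tag{10}$$

This extends to all measurable $|\theta|\le1$, because for step profiles $\kappa_r$ depends only on the step averages of $\theta$.

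If consistency failed, there would be a deterministic subsequence of values $(\hat V,\hat w)$ that satisfies (10) and stays at distance at least $\epsilon>0$ from $(V_n,w_n)$. Start from a numbering in which $(V_n,w_n)\to(V,w)$. Apply Lemma 6 to both profiles and to the vector $(i/n)_i$. The limit $\xi$ of this vector preserves measure. Approximating $V$ and $w$ by continuous functions shows that the renumbered true profiles converge to the copy of $(V,w)$ defined by $\xi$. The estimates converge to a different profile.

Since $\|V\theta\|_1\le4\|V\|_\square$ for every kernel $V$ and $|\theta|\le1$, each $\kappa_r$ is continuous on uniformly bounded profiles. So the two limits have the same $\kappa_r$. By Theorem 3 the copy has a Wishart cycle, a contradiction.

For (3), Bernstein's inequality and a union bound over the $4^n$ pairs $(J,J')$ allow us to replace $A_{ij}^2$ by its mean. The resulting expression is bounded by a constant times the distance between the two profiles.

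(b) Copies of a stable profile are stable, so we can apply Theorem 4 to the copy. After sorting by $\xi(x_i)$, the first sequence converges to $(V,w)$ itself. Pass to a subsequence along which the profiles converge almost surely and eventually obey the bound $C$, and condition on the profile of either system. An estimator consistent for both profiles would w.h.p. be close to both step profiles on the same input. This is impossible, because their distance has a positive limit. □

### 3.1 Identifiable networks

The condition in Theorem 1(a) is often easy to check. In a Wishart cycle, choose a short arc so that the set $G_0$ of points whose arcs start inside it and end outside it has positive measure. Then

$$V(x,y)=u(y)+v(y)\,1\{s(y)<s(x)\}\quad\text{on }G_0^2.$$

So $V$ oscillates by at least $\inf v>0$ on $B^2$, for every $B\subset G_0$ of positive measure. This is impossible, also in copies, if for each $\epsilon$ the space is covered by countably many sets $B$ such that $V$ oscillates by less than $\epsilon$ on $B^2$. The following stable networks are therefore identifiable for all noise variances:

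- finitely many unknown groups, with constant strengths and arbitrary feedback within and between them;
- networks in which $V$ depends continuously on unknown locations, for instance on the globe;
- two sets of variables that act on each other with arbitrary profiles and have no internal links.

A Wishart cycle also forces $V(\cdot,y)$ to take a constant positive value on a set of positive measure, for almost all $y\in G_0$. The ring from Section 2 thus becomes identifiable as soon as the influence decreases strictly with distance within its range.

### 3.2 Two known groups

Let $Y$ and $X$ be known groups with $V=a$ on $Y\times X$, $V=b$ on $X\times Y$, no internal links, and noise precisions $w_X,w_Y$. Let $\theta$ be constant on each group and compare coefficients in Theorem 2(a) for $r=3$. If the groups contain fractions $\lambda_X,\lambda_Y$ of the variables, we obtain

$$\frac1n\sum_{i\ne j\in X,\ l\in Y}K_{ij}K_{jl}K_{li}\to\lambda_X^2\lambda_Y\,w_Y\,a^2.$$

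Triangles with two vertices in $X$ and one in $Y$ thus detect $X\to Y$, whatever the feedback $b$. Exchanging the roles of the groups detects $Y\to X$.

## 4 Discussion

Independent choice of the coefficients determines the large-scale causal structure of a stable linear network, with or without feedback and from fewer samples than variables. Wishart cycles are the only exception, and they are an exception for every method. The result does not rest on a choice of units. Rescaling the variables multiplies $V(x,y)$ and $w(y)$ by the same function of $y$, which preserves both stability and Wishart cycles.

There are three limitations. First, we recover influences between sets of variables rather than individual coefficients, so the theorem says nothing about networks with $o(n^2)$ edges. Second, Algorithm 1 is an exhaustive search, and we give neither a convergence rate nor experiments. Third, the model allows arbitrary variance patterns but requires uncorrelated noise, so it does not contain the rotation invariant model of Zscheischler et al. (2011).

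For Gaussian data, $o(n)$ hidden confounders do no harm if $\Sigma$ stays bounded. They change $K$ by a bounded matrix of rank $o(n)$, and hence change (2) by $o(1)$. We leave open the classification when feedback is combined with a number of confounders proportional to $n$.
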